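# Auxiliary Principle with Moving Centres: Strong Convergence for Lipschitz Set-Valued Variational-like Inequalities without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

We modify the auxiliary principle technique to obtain norm convergence for set-valued problems on a bounded closed convex subset of a Hilbert space, without strong monotonicity or compact values. A first algorithm treats mixed variational-like inequalities with Lipschitz data, a skew kernel and the usual convexity conditions. It converges whenever consecutive selections from the mapping are kept Lipschitz and monotone, and its limit is a solution if the values are weakly closed. In particular, for every nonexpansive set-valued self-mapping with closed values, an explicit iteration converges in norm to a fixed point, however the Nadler selections are made. A second algorithm converges in norm for every Lipschitz, weakly quasimonotone variational inequality with bounded closed convex values. No endpoint condition and no Minty solution is required.

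*Key Words:* mixed variational-like inequality; auxiliary principle technique; set-valued nonexpansive mapping; quasimonotone mapping; iterative algorithm; strong convergence.

## 1. INTRODUCTION

Set-valued variational inequalities describe equilibria in mechanics, economics and optimization in which the state does not determine the response. A central task of the theory is to construct sequences that converge to a solution when neither the domain nor the values of the mapping are compact.

For variational-like inequalities, which go back to Parida and Sen [19], the main tool is the auxiliary principle technique of Glowinski *et al.* [8]. Noor [17] applied it to set-valued mixed problems. Huang and Deng [10] combined it with the selection lemma of Nadler [16] and obtained norm convergence for mappings with bounded closed values. Their proof compares only consecutive iterates, which is all that Nadler's lemma permits. It therefore needs a strict inequality between the constants, which makes the steps decrease geometrically. For relaxed one-sided Lipschitz inclusions, Rieger and Weth [21, Proposition 16], following Beyn and Rieger [2], also use geometric decrease. They assume convex values, a weak continuity condition, and a Lipschitz constant smaller than twice the modulus of monotonicity.

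On the other hand, convergence proofs without strong monotonicity compare each iterate with one fixed solution. For set-valued mappings this comparison is generally unavailable, and it is supplied by hypothesis. Thus, although compact-valued nonexpansive self-mappings have fixed points by Lim's theorem [11], the standard convergence theorems assume the endpoint condition $A(z)=\{z\}$ at fixed points [13, 18, 20], or nonexpansiveness of the nearest point mapping [23]. Likewise, methods for quasimonotone problems usually assume a solution of the Minty inequality, even in the single-valued case; see Liu and Yang [12].

In this paper we show that comparison of consecutive iterates suffices for norm convergence without strong monotonicity. Let $K$ be a bounded closed convex subset of a Hilbert space. We construct norm convergent algorithms for the following problems, without assuming in advance that a solution exists.

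* Mixed variational-like inequalities on $K$ under Assumption 2.1, when the mapping is monotone along Lipschitz selections and has bounded weakly closed values. This includes the case of equality between the constants of [10] (Theorem 4.1).
* Fixed points of nonexpansive mappings from $K$ to its nonempty closed subsets (Theorem 4.2).
* Inclusions $0\in S(u)+M(u)$, where $S$ is monotone along Lipschitz selections and has bounded closed values, and $M$ is maximal monotone with bounded domain. Here the selections also converge in norm (Theorem 4.3).
* Variational inequalities on $K$ for Lipschitz, weakly quasimonotone mappings with bounded closed convex values (Theorem 4.4).

With a fixed centre in the auxiliary problem, the iterates can drift forever by small steps (Example 4.1). To prevent this, we store one earlier point for each scale $2^{-k}$ and push the centre *away* from the stored points. Every drift over the distance $2^{-k}$, however slow, then raises a bounded quantity by a fixed amount.

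Several ingredients have precedents. The growing parameter comes from iterative regularization [1, 4], the step towards the auxiliary solution from gap function methods [7], and the increasing distance from an anchor from Haugazeau [9]. The stored points were suggested by the upcrossing proof of Doob's convergence theorem in its game form [22]. They are also related to the convergence games of Malý and Zelený [14] and Deville and Matheron [6], and to the sums of quadratics of Borwein and Preiss [3].

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty bounded closed convex set of diameter $d$. We write $CB(C)$ for the family of nonempty bounded closed subsets of $C$, and $P_C$ for the projection onto a closed convex set $C$. Lipschitz continuity of a set-valued mapping refers to the Hausdorff distance, and *nonexpansive* means Lipschitz with constant $1$.

Let $S:K\to2^H$ have nonempty bounded values, and let $\eta:K\times K\to H$ and $b:K\times K\to\mathbb R$. We seek $u\in K$ and $s\in S(u)$ such that

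$$\langle s,\eta(x,u)\rangle+b(u,x)-b(u,u)\ge0,\qquad\forall x\in K.\tag{2.1}$$

*Some Special Cases.* (I) If $S(u)=N(T(u),A(u))$, with $N:H\times H\to H$ and $T,A:K\to CB(H)$, then (2.1) is the problem of [10, 17], posed on $K$.

(II) If $\eta(x,u)=x-u$ and $b=0$, then (2.1) is the set-valued variational inequality

$$\langle s,x-u\rangle\ge0,\qquad\forall x\in K.\tag{2.2}$$

(III) If $S(u)=u-A(u)$ with $A:K\to CB(K)$, then (2.2) is the fixed point problem $u\in A(u)$, as one sees by taking $x=u-s$.

**ASSUMPTION 2.1.** There are constants $\ell>0$ and $\gamma\ge0$ such that, for all $u,u',x,y\in K$:

(1) $\eta(x,u)=-\eta(u,x)$ and $\|\eta(x,u)-\eta(y,u)\|\le\ell\|x-y\|$;

(2) $\langle s,\eta(\cdot,u)\rangle$ is convex for every $s\in S(K)$;

(3) $b(u,\cdot)$ is convex and $\ell$-Lipschitz;

(4) $b(u,x)-b(u,y)-b(u',x)+b(u',y)\le\gamma\|u-u'\|\,\|x-y\|$.

When $b(u,x)$ does not depend on $u$, we take $\gamma=0$.

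**DEFINITION 2.1.** The mapping $S$ is *monotone along Lipschitz selections*, with constant $L>0$, if the following holds. Whenever $u,v\in K$, $u'\in[u,v]$, $s\in S(u)$ and $\varepsilon>0$, there is $s'\in S(u')$ with

$$\|s'-s\|\le L\|u'-u\|,\qquad\langle s'-s,\eta(v,u')\rangle\ge(\gamma-\varepsilon)\|u'-u\|\,\|v-u'\|.\tag{2.3}$$

Such a mapping is $L$-Lipschitz, so $S(K)$ is bounded. If $\eta(x,u)=x-u$ and $\gamma=0$, then (2.3) follows from

$$\|s'-s\|\le L\|u'-u\|,\qquad\langle s'-s,u'-u\rangle\ge-\varepsilon\|u'-u\|^2.\tag{2.4}$$

**EXAMPLE 2.1.** In case (I), make the following hypotheses of [10]. The mapping $N$ is Lipschitz in its two arguments with constants $\beta,\xi$, and $T,A$ are Lipschitz with constants $\nu,\mu$. For $w\in T(u)$, $w'\in T(u')$ and $y\in H$,

$$\langle N(w',y)-N(w,y),u'-u\rangle\ge\alpha\|u'-u\|^2.$$

Finally, $\langle\eta(x,u),x-u\rangle\ge\sigma\|x-u\|^2$ and $\|\eta(x,u)\|\le\delta\|x-u\|$. Suppose that

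$$\beta\nu\sqrt{1-2\sigma+\delta^2}+\delta\xi\mu+\gamma\le\alpha.\tag{2.5}$$

The convergence theorem of [10] requires strict inequality here.

Let $s=N(w,y)$ with $w\in T(u)$, $y\in A(u)$, and let $0<\varepsilon\le1$. By Nadler's lemma there are $w'\in T(u')$ and $y'\in A(u')$ with

$$\|w'-w\|\le(1+\varepsilon)\nu\|u'-u\|,\qquad\|y'-y\|\le(1+\varepsilon)\mu\|u'-u\|.$$

Take any such pair, and put $s'=N(w',y')$, $\Delta_1=N(w',y)-s$ and $\Delta_2=s'-N(w',y)$. The vectors $u'-u$ and $v-u'$ have the same direction, and $\|\eta(v,u')-(v-u')\|\le\sqrt{1-2\sigma+\delta^2}\,\|v-u'\|$. Hence

$$\begin{aligned}\langle s'-s,\eta(v,u')\rangle&=\langle\Delta_1,v-u'\rangle+\langle\Delta_1,\eta(v,u')-(v-u')\rangle+\langle\Delta_2,\eta(v,u')\rangle\\&\ge[\alpha-(1+\varepsilon)(\alpha-\gamma)]\,\|u'-u\|\,\|v-u'\|\\&\ge(\gamma-\alpha\varepsilon)\|u'-u\|\,\|v-u'\|.\end{aligned}$$

Thus $S$ satisfies Definition 2.1 with $L=\max\{\alpha,2(\beta\nu+\xi\mu)\}$.

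For convex values we can use a much weaker kind of monotonicity; compare [5].

**DEFINITION 2.2.** The mapping $S$ is *weakly quasimonotone* if, whenever $\langle s,u'-u\rangle>0$ for some $s\in S(u)$, we have $\langle s',u'-u\rangle\ge0$ for some $s'\in S(u')$.

**ASSUMPTION 2.2.** The function $f:K\times K\to\mathbb R$ satisfies, for some $\ell>0$ and all $u,x,y\in K$:

(1) $f(u,u)=0$, and $f(u,\cdot)$ is convex and $\ell$-Lipschitz;

(2) $f(u,x)\le f(u,y)+f(y,x)+\ell\|u-y\|\,\|x-y\|$;

(3) if $f((1-t)u+tx,x)<0$ for some $t\in(0,1)$, then $f(u,x)\le0$.

Condition (2) is a form of the Lipschitz-type condition of Mastroeni [15]. We need two lemmas.

**LEMMA 2.1.** *Let $S$ be Lipschitz with nonempty bounded closed convex values, let $b$ satisfy Assumption* 2.1(3), (4), *and put*

$$f(u,x)=\max_{s\in S(u)}\langle s,x-u\rangle+b(u,x)-b(u,u).$$

*Suppose that either*

(a) *$b=0$ and $S$ is weakly quasimonotone, or*

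(b) *for all $u,u'\in K$ and $s\in S(u)$ there is $s'\in S(u')$ with $\langle s'-s,u'-u\rangle\ge\gamma\|u'-u\|^2$.*

*Then Assumption* 2.2 *holds. If $f(u,\cdot)\ge0$ on $K$, then $u$ and some $s\in S(u)$ solve* (2.1) *with $\eta(x,u)=x-u$.*

*Proof.* Condition (1) holds because $S(K)$ is bounded. For (2), write $x-u=(y-u)+(x-y)$ and use the Lipschitz continuity of $S$ and Assumption 2.1(4).

Let $y=(1-t)u+tx$. In case (a), $f(y,x)<0$ means that $\langle s',y-u\rangle<0$ for all $s'\in S(y)$. Then $\langle s,y-u\rangle\le0$ for all $s\in S(u)$, so $f(u,x)\le0$. In case (b), for each $s\in S(u)$ there is $s'\in S(y)$ with

$$\langle s',x-y\rangle\ge(1-t)\langle s,x-u\rangle+\gamma\|y-u\|\,\|x-y\|,$$

while Assumption 2.1(3), (4) give

$$b(y,x)-b(y,y)\ge(1-t)[b(u,x)-b(u,u)]-\gamma\|y-u\|\,\|x-y\|.$$

Hence $f(y,x)\ge(1-t)f(u,x)$, which implies (3). The last assertion is the convex-concave minimax theorem on the weakly compact convex sets $K$ and $S(u)$. ∎

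**LEMMA 2.2.** *If $v_n\to v$ and $u_{n+1}=(1-t_n)u_n+t_nv_n$, where $t_n\in[0,1]$ and $\sum t_n=\infty$, then $u_n\to v$.*

*Proof.* For $n>m$ we have $\|u_n-v\|\le\|u_m-v\|\prod_{j=m}^{n-1}(1-t_j)+\sup_{j\ge m}\|v_j-v\|$. Let $n\to\infty$ and then $m\to\infty$. ∎

## 3. AUXILIARY PROBLEM AND ALGORITHMS

In this section we prove a convergence theorem for sequences of auxiliary problems, and then build two algorithms on it.

Given a centre $z\in H$ and a continuous convex function $G:K\to\mathbb R$, the auxiliary problem $P(z,G)$ is to minimize $\frac12\|x-z\|^2+G(x)$ over $K$. By strong convexity it has a unique solution $v$, and

$$\tfrac12\|x-z\|^2+G(x)\ge\tfrac12\|v-z\|^2+G(v)+\tfrac12\|x-v\|^2,\qquad\forall x\in K.\tag{3.1}$$

We move the centre as follows. Fix $a\in K$. For $k\ge1$ put $\lambda_k=1/(k(k+1))$ and $p_0^k=a$. At step $n$, set

$$z_n=\frac43\,a-\frac13\sum_{k\ge1}\lambda_kp_n^k.\tag{3.2}$$

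Once the auxiliary solution $v_n$ has been found, set

$$p_{n+1}^k=\begin{cases}v_n&\text{if }\|v_n-p_n^k\|\ge2^{-k},\\p_n^k&\text{otherwise.}\end{cases}\tag{3.3}$$

*Remark* 3.1. This is a finite computation. By induction, $p_{n+1}^k=v_n$ for all but finitely many $k$, and $\sum_{k\ge j}\lambda_k=1/j$.

In the next theorem, $G_{n+1}$ may depend in any way on the preceding steps.

**THEOREM 3.1.** *Let $G_n:K\to\mathbb R$ be continuous and convex with $\min_KG_n\le0$. Let $v_n$ solve $P(z_n,G_n)$, where $z_n$ is given by* (3.2) *and* (3.3). *Suppose that*

$$G_{n+1}(v_{n+1})\ge G_n(v_{n+1})-\tfrac16\|v_{n+1}-v_n\|^2-\varepsilon_n,\qquad n=0,1,\dots,\tag{3.4}$$

*where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Put $\Gamma=d^2+\sum\varepsilon_n-\min_KG_0$. Then:*

(i) *$\{v_n\}$ converges in norm;*

(ii) *$G_n(x)\ge-\Gamma$ for all $n$ and all $x\in K$;*

(iii) *if $k\ge1$, $i_1<j_1\le i_2<j_2\le\dots\le i_r<j_r$, and $\|v_{i_l}-v_{j_l}\|\ge2^{1-k}$ for each $l$, then $r\le12\,\Gamma\,k(k+1)4^k$.*

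*Proof.* Define

$$\psi_n(x)=\frac23\|x-a\|^2-\frac16\sum_{k\ge1}\lambda_k\|x-p_n^k\|^2,\qquad m_n=\min_K(\psi_n+G_n).$$

The gradient of $\psi_n$ is $x-z_n$, so $\psi_n$ differs from $\frac12\|\cdot-z_n\|^2$ by a constant. Hence $m_n$ is attained at $v_n$. Since $\psi_0\ge0$ and $\psi_n\le d^2$ on $K$,

$$m_0\ge\min_KG_0,\qquad m_n\le d^2.\tag{3.5}$$

Let $I_n=\{k:\|v_n-p_n^k\|\ge2^{-k}\}$ and $h=v_{n+1}-v_n$. For every $e\in H$,

$$\|h+e\|^2-\|h\|^2=\|e\|^2+2\langle h,e\rangle\ge\tfrac12\|e\|^2-2\|h\|^2.$$

We apply this with $e=v_n-p_n^k$. As $\sum\lambda_k=1$, we obtain

$$\begin{aligned}\psi_{n+1}(v_{n+1})-\psi_n(v_{n+1})&=\frac16\sum_{k\in I_n}\lambda_k\big(\|v_{n+1}-p_n^k\|^2-\|h\|^2\big)\\&\ge\frac1{12}\sum_{k\in I_n}\lambda_k4^{-k}-\frac13\|h\|^2.\end{aligned}\tag{3.6}$$

By (3.1),

$$\psi_n(v_{n+1})+G_n(v_{n+1})\ge m_n+\tfrac12\|h\|^2.\tag{3.7}$$

When (3.4), (3.6) and (3.7) are added, the terms in $\|h\|^2$ cancel, and

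$$m_{n+1}\ge m_n+\frac1{12}\sum_{k\in I_n}\lambda_k4^{-k}-\varepsilon_n.\tag{3.8}$$

In particular, $G_n(x)\ge m_n-d^2\ge m_0-\sum\varepsilon_j-d^2\ge-\Gamma$, which is (ii). Summing (3.8) and using (3.5), we also find

$$\#\{n:k\in I_n\}\le12\,\Gamma\,4^k/\lambda_k,\qquad k\ge1.\tag{3.9}$$

Suppose that $i<j$ and that $k\notin I_n$ for all $n$ with $i<n\le j$. Then $p_j^k=p_{i+1}^k$. Both $v_i$ and $v_j$ lie at distance less than $2^{-k}$ from this point, so $\|v_i-v_j\|<2^{1-k}$. Therefore each of the disjoint intervals $(i_l,j_l]$ in (iii) contains an $n$ with $k\in I_n$, and (iii) follows from (3.9). By (iii), $\{v_n\}$ is a Cauchy sequence. ∎

For the first algorithm, fix numbers $0<\rho_0<\rho_1<\cdots$ with

$$\rho_n\to\infty,\qquad\sum(\rho_{n+1}-\rho_n)^2<\infty,\tag{3.10}$$

and put $t_n=1-\rho_n/\rho_{n+1}$. Since $\prod_{j<n}(1-t_j)=\rho_0/\rho_n\to0$, we have $\sum t_n=\infty$. One may take $\rho_n=\sqrt{n+8}/\log(n+8)$.

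**Algorithm 3.1.** Choose $u_0\in K$ and $s_0\in S(u_0)$. For $n=0,1,\dots$, put

$$F_n(x)=\langle s_n,\eta(x,u_n)\rangle+b(u_n,x)-b(u_n,u_n).$$

Let $v_n$ solve $P(z_n,\rho_nF_n)$, with centres given by (3.2) and (3.3), and set

$$u_{n+1}=(1-t_n)u_n+t_nv_n.$$

Choose any $s_{n+1}\in S(u_{n+1})$ such that

$$\begin{gathered}\|s_{n+1}-s_n\|\le L\|u_{n+1}-u_n\|,\\\langle s_{n+1}-s_n,\eta(v_n,u_{n+1})\rangle\ge\Big(\gamma-\frac L{n+1}\Big)\|u_{n+1}-u_n\|\,\|v_n-u_{n+1}\|.\end{gathered}\tag{3.11}$$

*Remark* 3.2. Such a choice exists under Definition 2.1. In Example 2.1, the selection rule of [10], with the factor $1+1/(n+1)$, satisfies (3.11) automatically. None of the constants of the problem then has to be known.

The second algorithm is for a function $f$ satisfying Assumption 2.2. After rescaling $K$ and dividing $f$ by a positive constant, we may suppose that

$$d\le1,\qquad\ell=1.\tag{3.12}$$

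**Algorithm 3.2.** Choose $u_0\in K$. For $n=0,1,\dots$, let $e_n$ minimize $f(u_n,\cdot)$ over $K$, and put $g_n=-f(u_n,e_n)\in[0,1]$. If $g_n=0$, stop. Otherwise put

$$C_n=\{x\in K:f(u_n,x)\le0\},\qquad v_n=P_{C_n}(z_n),$$

with centres given by (3.2) and (3.3), and set

$$u_{n+1}=\begin{cases}u_n+\dfrac{g_n}{8(n+1)}(v_n-u_n)&\text{if }\|v_n-u_n\|>g_n^3/24\quad\text{(an approach step)},\\[3mm]u_n+\dfrac{g_n^2}6(e_n-u_n)&\text{otherwise}\quad\text{(a descent step)}.\end{cases}$$

## 4. EXISTENCE AND CONVERGENCE THEOREMS

In this section we verify (3.4) for both algorithms and identify their limits.

**THEOREM 4.1.** *Let $K$ be bounded, closed and convex, and let Assumption* 2.1 *hold. Let $S$ have nonempty bounded values and be monotone along Lipschitz selections. Then the sequences $\{u_n\}$ and $\{v_n\}$ of Algorithm* 3.1 *converge in norm to the same point $u\in K$, and*

$$\min_{x\in K}F_n(x)\ge-\Gamma/\rho_n\tag{4.1}$$

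*for a constant $\Gamma$. Every weak cluster point $s$ of the bounded sequence $\{s_n\}$ lies in the weak closure of $S(u)$ and satisfies the inequality in* (2.1). *In particular, $(u,s)$ solves* (2.1) *if $S(u)$ is weakly closed.*

*Proof.* Let $R=\sup\{\|s\|:s\in S(K)\}$. Fix $n$. For the moment write $u,v,s,t$ for $u_n,v_n,s_n,t_n$, and $u',s'$ for $u_{n+1},s_{n+1}$. Let $x\in K$ and $h=x-v$.

By Assumption 2.1(1), (2), the function $\langle s,\eta(x,\cdot)\rangle$ is concave and $\|\eta(x,v)\|\le\ell\|h\|$. Hence

$$\langle s,\eta(x,u')\rangle\ge(1-t)\langle s,\eta(x,u)\rangle-tR\ell\|h\|.\tag{4.2}$$

By (3.11) and Assumption 2.1(1),

$$\langle s'-s,\eta(x,u')\rangle\ge\|u'-u\|\Big[\Big(\gamma-\frac L{n+1}\Big)\|v-u'\|-L\ell\|h\|\Big].\tag{4.3}$$

By Assumption 2.1(3), (4),

$$\begin{aligned}b(u',x)-b(u',u')&\ge b(u,x)-b(u,u')-\gamma\|u'-u\|\,\|x-u'\|\\&\ge(1-t)[b(u,x)-b(u,u)]-t\ell\|h\|-\gamma\|u'-u\|\big(\|v-u'\|+\|h\|\big).\end{aligned}\tag{4.4}$$

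We add (4.2)–(4.4). The terms $\gamma\|u'-u\|\,\|v-u'\|$ cancel. Since $\|u'-u\|\le td$, we get

$$F_{n+1}(x)\ge(1-t_n)F_n(x)-c\,t_n\Big(\|h\|+\frac1{n+1}\Big),$$

where $c=\max\{R\ell+\ell+d(L\ell+\gamma),\,Ld^2\}$.

Put $G_n=\rho_nF_n$ and $\tau_n=\rho_{n+1}-\rho_n$. Then $\rho_{n+1}(1-t_n)=\rho_n$ and $\rho_{n+1}t_n=\tau_n$. Multiplication by $\rho_{n+1}$ gives

$$G_{n+1}(x)\ge G_n(x)-c\tau_n\|h\|-\frac{c\tau_n}{n+1}\ge G_n(x)-\frac16\|h\|^2-\varepsilon_n,$$

where

$$\varepsilon_n=\frac32c^2\tau_n^2+\frac{c\tau_n}{n+1}.$$

These numbers are summable by (3.10) and the Cauchy–Schwarz inequality. Also $G_n(u_n)=0$. Thus Theorem 3.1 applies. It yields (4.1) and the norm convergence of $\{v_n\}$. From now on let $u$ denote the limit. By Lemma 2.2, $u_n\to u$.

Let a subsequence of $\{s_n\}$ converge weakly to $s$. Since $\operatorname{dist}(s_n,S(u))\le L\|u_n-u\|\to0$, the point $s$ lies in the weak closure of $S(u)$. For each $x\in K$, Assumption 2.1 gives $\eta(x,u_n)\to\eta(x,u)$ in norm and

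$$b(u_n,x)-b(u_n,u_n)\to b(u,x)-b(u,u).$$

Passing to the limit in $F_n(x)\ge-\Gamma/\rho_n$ along the subsequence, we obtain the inequality in (2.1). ∎

In the next two theorems the values need only be norm closed, because the selections converge in norm as well.

**THEOREM 4.2.** *Let $K$ be bounded, closed and convex, and let $A:K\to CB(K)$ be nonexpansive. Choose $u_0\in K$ and $y_0\in A(u_0)$. With $z_n$ and $\rho_n$ as in* (3.2), (3.3) *and* (3.10), *define*

$$v_n=P_K\big(z_n-\rho_n(u_n-y_n)\big),\qquad u_{n+1}=(1-t_n)u_n+t_nv_n,$$

*and let $y_{n+1}$ be any point of $A(u_{n+1})$ with*

$$\|y_{n+1}-y_n\|\le\Big(1+\frac1{n+1}\Big)\|u_{n+1}-u_n\|.$$

*Then $\{u_n\}$ and $\{y_n\}$ converge in norm to a point $u\in A(u)$, and $\|u_n-y_n\|^2=O(1/\rho_n)$.*

*Proof.* By Nadler's lemma the points $y_{n+1}$ exist, and $S=I-A$ satisfies (2.4) with $L=3$. For $s_n=u_n-y_n$ we have

$$\|s_{n+1}-s_n\|\le3\|u_{n+1}-u_n\|,\qquad\langle s_{n+1}-s_n,u_{n+1}-u_n\rangle\ge-\frac{\|u_{n+1}-u_n\|^2}{n+1}.$$

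So the iteration is a run of Algorithm 3.1 for (2.2), and $u_n\to u$ by Theorem 4.1. Since $y_n\in K$, (4.1) gives $\|u_n-y_n\|^2=-F_n(y_n)\le\Gamma/\rho_n$. Hence $y_n\to u$. Finally, $\operatorname{dist}(y_n,A(u))\le\|u_n-u\|$ and $A(u)$ is closed, so $u\in A(u)$. ∎

Now let $S:H\to CB(H)$ be Lipschitz, and let $M$ be maximal monotone with bounded domain $D(M)$. An example is $M=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$ with bounded domain; then $0\in S(u)+M(u)$ is a mixed variational inequality. Put $J=(I+M)^{-1}$, and define on $H\times H$

$$\widetilde S(u,q)=\{(s+u+q-2Jq,\;Jq-u):s\in S(u)\}.$$

Let $\widetilde K$ be a closed ball about the origin of $H\times H$ whose radius is at least

$$1+\sup\{\|(j,j-s)\|:j\in D(M),\ s\in S(j)\}.$$

**THEOREM 4.3.** *Let $M$ be maximal monotone with bounded domain, and let $S:H\to CB(H)$. Suppose that for all $u,u'\in H$, $s\in S(u)$ and $\varepsilon>0$ there is $s'\in S(u')$ satisfying* (2.4), *with a fixed $L$. Then Algorithm* 3.1 *applies to problem* (2.2) *for $\widetilde S$ on $\widetilde K$. Denote its iterates by $(u_n,q_n)$, and let $s_n\in S(u_n)$ be the points that define its selections. Then*

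$$u_n\to u,\qquad s_n\to s\quad\text{in norm},\qquad s\in S(u),\qquad-s\in M(u).$$

*Proof.* The mapping $B(u,q)=(u+q-2Jq,\,Jq-u)$ is Lipschitz. Write $\Delta$ for the difference of the values at two points. Since $\langle\Delta J,\Delta q\rangle\ge\|\Delta J\|^2$,

$$\langle\Delta B,(\Delta u,\Delta q)\rangle=\|\Delta u\|^2-2\langle\Delta J,\Delta u\rangle+\langle\Delta J,\Delta q\rangle\ge\|\Delta u-\Delta J\|^2\ge0.$$

Thus $\widetilde S$ also satisfies (2.4), with a larger constant. By Theorem 4.1, $(u_n,q_n)\to(u,q)$ in norm.

Let $\tilde s_n\in\widetilde S(u_n,q_n)$ be the selection, and put $j_n=Jq_n\in D(M)$. By (2.4) with $\varepsilon=1$, there is $s_n'\in S(j_n)$ with $\langle s_n-s_n',u_n-j_n\rangle\ge-\|u_n-j_n\|^2$. Then

$$\big\langle\tilde s_n,(u_n,q_n)-(j_n,j_n-s_n')\big\rangle=\langle s_n-s_n'+u_n-j_n,\,u_n-j_n\rangle\ge0.$$

If $\tilde s_n\ne0$, the point $x_n=(j_n,j_n-s_n')-\tilde s_n/\|\tilde s_n\|$ belongs to $\widetilde K$, and $F_n(x_n)\le-\|\tilde s_n\|$. Hence (4.1) gives $\|\tilde s_n\|\le\Gamma/\rho_n\to0$.

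The second component of $\tilde s_n$ shows that $u=Jq$, that is, $q-u\in M(u)$. The first shows that $s_n\to s:=u-q$. As $S$ is Lipschitz with closed values, $s\in S(u)$. ∎

We turn to the quasimonotone case.

**THEOREM 4.4.** *Let $K$ be bounded, closed and convex, and let $f$ satisfy Assumption* 2.2, *normalized by* (3.12). *Then Algorithm* 3.2 *either stops at, or converges in norm to, a point $u\in K$ such that $f(u,x)\ge0$ for all $x\in K$.*

*In particular, it finds a solution of* (2.2), *in finitely many steps or as a norm limit, for every Lipschitz, weakly quasimonotone mapping with nonempty bounded closed convex values. The same holds for the mixed problem in Lemma* 2.1(b).

*Proof.* The last two assertions follow from the first and Lemma 2.1. If the algorithm stops, there is nothing to prove. Suppose therefore that $g_n>0$ for all $n$.

By Assumption 2.2(1), (2) and (3.12),

$$|f(u,x)-f(y,x)|\le2\|u-y\|.\tag{4.5}$$

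Hence the function $g(u)=-\min_Kf(u,\cdot)$ is continuous, and $g_n=g(u_n)$. Moreover,

$$\operatorname{dist}(x,C_n)\le\max\{f(u_n,x),0\}/g_n,\qquad\forall x\in K.\tag{4.6}$$

Indeed, if $f(u_n,x)>0$, then $(1-\lambda)x+\lambda e_n\in C_n$ for $\lambda=f(u_n,x)/(f(u_n,x)+g_n)$.

Put $G_n=2\operatorname{dist}(\cdot,C_n)$. By (3.2), $\|x-z_n\|\le5/3$ on $K$, so $\frac12\|\cdot-z_n\|^2$ is Lipschitz on $K$ with constant $5/3<2$. The solution of $P(z_n,G_n)$ therefore lies in $C_n$ and equals $v_n$. Since $G_{n+1}(v_{n+1})=0$, condition (3.4) becomes

$$2\operatorname{dist}(v_{n+1},C_n)\le\tfrac16\|v_{n+1}-v_n\|^2+\varepsilon_n.\tag{4.7}$$

To verify it, write $x=v_{n+1}$ and $h=v_{n+1}-v_n$. Note that $f(u_{n+1},x)\le0$.

*Approach steps.* Put $\theta=1/(8(n+1))$ and $t=\theta g_n$. Take any $\lambda$ with $4\theta\|h\|<\lambda\le1$, and set

$$x_\lambda=(1-\lambda)x+\lambda e_n,\qquad y=(1-t)u_n+tx_\lambda.$$

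By convexity and (4.5), $f(u_{n+1},x_\lambda)\le\lambda(-g_n+2t)$. Also $\|y-u_{n+1}\|=t\|x_\lambda-v_n\|\le t(\|h\|+\lambda)$. Using (4.5) again, together with $4t\le g_n/2$, we get

$$f(y,x_\lambda)\le-\lambda g_n+4t\lambda+2t\|h\|\le-\tfrac12g_n\big(\lambda-4\theta\|h\|\big)<0.$$

By Assumption 2.2(3), $x_\lambda\in C_n$. Since $\|x-x_\lambda\|\le\lambda$, it follows that $\operatorname{dist}(x,C_n)\le4\theta\|h\|$. Thus (4.7) holds with $\varepsilon_n=96\theta^2$.

*Descent steps.* Put $\kappa=g_n^2/6$. Then $f(u_n,u_{n+1})\le-\kappa g_n$ and $\|u_{n+1}-u_n\|\le\kappa$. Further,

$$\|x-u_{n+1}\|\le\|h\|+g_n^3/24+\kappa\le\|h\|+g_n/2.$$

Assumption 2.2(2) now gives

$$f(u_n,x)\le-\kappa g_n+\kappa\|x-u_{n+1}\|\le\kappa\Big(\|h\|-\frac{g_n}2\Big)\le\frac{\kappa\|h\|^2}{2g_n}.\tag{4.8}$$

By (4.6), $\operatorname{dist}(x,C_n)\le\|h\|^2/12$, so (4.7) holds with $\varepsilon_n=0$.

We also have $f(u_n,x)\ge-\|x-u_n\|\ge-\|h\|-g_n^3/24$. Comparison with the middle bound in (4.8) yields $(1+\kappa)\|h\|\ge g_n^3/24$. Therefore

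$$g_n^3\le28\,\|v_{n+1}-v_n\|\quad\text{at every descent step}.\tag{4.9}$$

The numbers $\varepsilon_n$ are summable, so Theorem 3.1 shows that $v_n\to v$ in norm. It remains to treat $\{u_n\}$.

Suppose first that there are infinitely many descent steps. Along them $g_n\to0$ by (4.9), and so $\|u_{n+1}-v_n\|\le g_n^3/24+g_n^2/6\to0$. If $m$ is the last descent step before $n$, then $u_n$ is a convex combination of $u_{m+1},v_{m+1},\dots,v_{n-1}$. Hence $u_n\to v$, and $g(v)=0$ by continuity.

Suppose next that all steps from some point on are approach steps. If $\sum g_n/(n+1)=\infty$, then $u_n\to v$ by Lemma 2.2. In this case $g_n^3<24\|v_n-u_n\|\to0$, so $g(v)=0$. If $\sum g_n/(n+1)<\infty$, then $\sum\|u_{n+1}-u_n\|<\infty$ and $\liminf g_n=0$. So $\{u_n\}$ converges to a point $u$ with $g(u)=0$. ∎

The following example shows that Theorem 4.1 fails if the centre is kept fixed, for every choice of the parameters (3.10).

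**EXAMPLE 4.1.** Let $H=\mathbb C$, regarded as the Euclidean plane. Define

$$u_0=1,\qquad u_{n+1}=(1+it_n)u_n,\qquad v_n=(1+i)u_n,\qquad s_n=-v_n/\rho_n.$$

Since $\sum t_n^2<\infty$, these sequences lie in a closed disc $K$. Let $S(u)=K$ for all $u$, and consider (2.2). With $z_n\equiv0$, we have $v_n=P_K(z_n-\rho_ns_n)$ and $u_{n+1}=(1-t_n)u_n+t_nv_n$. Moreover,

$$s_{n+1}-s_n=\frac{t_n}{\rho_n}\big(2+(i-1)t_n\big)u_n,\qquad u_{n+1}-u_n=it_nu_n.$$

The inner product of these two vectors is $t_n^3|u_n|^2/\rho_n\ge0$, and (3.11) holds with $L=2/\rho_0$. However, $|u_n|\ge1$ and $\sum\arctan t_n=\infty$, so $\{u_n\}$ circles the origin forever.

*Remark* 4.1. With $\rho_n=\sqrt{n+8}/\log(n+8)$, the gap in (4.1) is $O(n^{-1/2}\log n)$. For both algorithms, Theorem 3.1(iii) bounds the number of fluctuations of size $\varepsilon$ in $\{v_n\}$ by $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Neither bound depends on the dimension.

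*Remark* 4.2. (1) Theorem 4.4 covers every single-valued Lipschitz quasimonotone operator on $K$. Each step then consists of one linear minimization over $K$ and one projection onto the intersection of $K$ with a half-space. In contrast with [12], the convergence is strong, and neither a Minty solution nor weak continuity is assumed.

(2) With $b=0$ and $\gamma=0$, condition (b) of Lemma 2.1 says that $-S$ is relaxed one-sided Lipschitz with constant $0$. Thus, for variational inequalities on bounded sets, Theorem 4.4 needs neither the restriction on the constants nor the weak continuity condition of [21, Proposition 16].

*Remark* 4.3. Our proofs use boundedness of the domain and Lipschitz continuity, and they give no rate for $\|u_n-u\|$. In Example 2.1 with equality in (2.5), we do not claim that the selections from $T$ and $A$ converge separately.
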